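# Impossibility of local Borel tests for the solvability of generalized variational inequalities on unbounded sets with empty intrinsic core

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several projection methods for variational inequalities come with a test for solvability: the iterates tend to infinity exactly when there is no solution. We determine the closed convex sets $X$ in a separable Hilbert space on which such a test can work for all maximal monotone mappings with domain $X$. We allow any randomized method that learns the mapping near the convex hull of its trial points. If $X$ is unbounded and has empty intrinsic core, as does the nonnegative cone of $\ell^2$, then no Borel property of the generated sequence decides solvability with worst-case success probability above $1/2$. On every $X$ with empty intrinsic core, no Borel function of the sequence, and in particular no iterated limit, recovers the solutions of all strongly monotone problems. Both tasks become possible if the intrinsic core is nonempty, or if the mappings are restricted to subdifferentials.

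**MSC:** 47J20; 47H05; 90C60; 03E15

**Keywords:** generalized variational inequalities; maximal monotone mapping; verification of solution existence; intrinsic core

## 1 Introduction

Let $X$ be a nonempty closed convex subset of a real separable Hilbert space $\mathcal H$, and let $\mathcal M(X)$ be the class of maximal monotone mappings $F:\mathcal H\to2^{\mathcal H}$ whose domain is exactly $X$. For $F\in\mathcal M(X)$, the generalized variational inequality problem asks for $x^*\in X$ and $\omega^*\in F(x^*)$ with
$$\langle\omega^*,x-x^*\rangle\ge0,\quad\forall x\in X. \tag{1.1}$$
We write $X^*$ for its solution set.

Solodov and Svaiter [1] used approximate resolvents to generate a sequence that converges strongly to the solution nearest the initial point, or tends to infinity if $X^*=\emptyset$. Wang, Xiu and Zhang [2] obtained such a verification of existence for an extragradient method in finite dimensions. Chen, Wang and Wang [3] formulated it for multi-valued mappings in Hilbert space, assuming continuity, compact values and stepsizes bounded away from zero. Related explicit methods [4–6] and the classical Galerkin theory [7] also use continuity or boundedness. Continuity is a severe restriction here, since a monotone mapping is single-valued at every interior point where it is lower semi-continuous. The question raised by [3] is therefore whether evaluations of an arbitrary $F\in\mathcal M(X)$ can produce a sequence whose behavior shows if a solution exists.

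The answer depends on the intrinsic core $\operatorname{icr}X$. Our main result is that, for unbounded $X$ with $\operatorname{icr}X=\emptyset$, no Borel behavior of any local method does better than a coin toss in the worst case (Theorem 3.2). This excludes tests based on divergence, boundedness, weak or strong convergence, and every countable combination of such conditions. It holds even with randomization, full knowledge of the sets $F(y)$, exact line searches and exact Galerkin subproblems. Whenever $\operatorname{icr}X=\emptyset$, the same obstruction applies to solving strongly monotone problems (Theorem 3.3). In the terminology of [8], no tower of such algorithms, of any height, solves these problems.

Two positive results show that the hypotheses are needed. The divergence test is available if $\operatorname{icr}X\ne\emptyset$ (Theorem 3.4), and it is available on every $X$ for subdifferentials (Theorem 3.5). Thus monotone problems and convex minimization differ in what can be computed at all.

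Local and resisting oracles go back to Nemirovski and Yudin [9]. The skew-symmetric matrices below are modeled on the operator of Gossez [10]. An analogue of our conclusion in classical analysis is the theorem of Dougherty and Kechris [11] that antidifferentiation is not a Borel operation. We know of no earlier result of this kind for monotone mappings.

Section 2 fixes the model and collects auxiliary facts. Section 3 contains the construction and the theorems.

## 2 Preliminaries

**Definition 2.1** A point $c\in X$ belongs to $\operatorname{icr}X$ if for every $v\in X$ there is $t>0$ with $c-t(v-c)\in X$.

The intrinsic core is nonempty if $X$ is finite-dimensional, is centrally symmetric, or has an interior point. It is empty for the nonnegative cone of $\ell^2$, because for each $c\ge0$ some $v\ge0$ is not majorized by any multiple of $c$.

**Definition 2.2** Fix a probability space $(\Omega,\mathbb P)$ and a separable metric space $E$. A *local method* assigns to each $F\in\mathcal M(X)$ measurable trial points $y_F^n:\Omega\to X$ and outputs $x_F^n:\Omega\to E$, $n\ge1$, subject to two conditions:

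- (i) $y_F^1$ does not depend on $F$;
- (ii) if $F$ and $G$ coincide on a neighborhood in $X$ of $\operatorname{conv}\{y_F^1(\omega),\dots,y_F^n(\omega)\}$, then $x_F^n(\omega)=x_G^n(\omega)$ and $y_F^{n+1}(\omega)=y_G^{n+1}(\omega)$.

We write $\mathbf x_F=(x_F^n)_{n\ge1}\in E^{\mathbb N}$.

The outputs may record iterates, residuals, stepsizes and so on. The method knows $X$, and its computations are unrestricted.

**Lemma 2.1** [12, Chapters 20–23]

- (i) *Every monotone mapping with domain $X$ has an extension in $\mathcal M(X)$.*
- (ii) *The graph of a maximal monotone mapping is sequentially closed in the strong$\times$weak topology.*
- (iii) *A maximal monotone mapping has a zero if its domain is bounded, and has exactly one zero if it is strongly monotone.*

**Lemma 2.2** *Let $G$ be monotone with domain $X$, and let $f$ be any selection of $G$. The extension $F\in\mathcal M(X)$ of $G$ is unique, and for every $x\in X$ and every neighborhood $O$ of $x$ in $X$,*
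$$F(x)=\{v:\langle f(y)-v,y-x\rangle\ge0,\ \forall y\in O\}. \tag{2.1}$$
*If $G$ is $\mu$-strongly monotone, so is $F$. Moreover, $X^*=\{x:0\in F(x)\}$.*

*Proof* Let $G$ be $\mu$-strongly monotone, where $\mu\ge0$, and let $v$ belong to the right side of (2.1). For $y\in X$ and small $t>0$, the point $y_t=x+t(y-x)$ lies in $O$, so
$$\langle f(y)-v,y-x\rangle\ge\langle f(y)-f(y_t),y-x\rangle\ge\mu(1-t)\|y-x\|^2.$$
Hence $\langle f(y)-v,y-x\rangle\ge\mu\|y-x\|^2$ on $X$, and the right side does not depend on $O$. Applying this to two pairs $(x,v)$, $(x',v')$ with $y=(x+x')/2$ gives $\langle v-v',x-x'\rangle\ge\mu\|x-x'\|^2$. So the right side is a $\mu$-strongly monotone mapping. It contains every extension of $G$ in $\mathcal M(X)$, and therefore equals each of them. The last assertion follows from monotonicity and (2.1). □

**Lemma 2.3** *Let $F\in\mathcal M(X)$. There is no nonempty $Z\subseteq X$ in which every point is a limit of points $z_j\in Z$ with $\operatorname{dist}(0,F(z_j))\to\infty$.*

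*Proof* The sets $\{x:\operatorname{dist}(0,F(x))\le j\}$, $j\in\mathbb N$, are closed by Lemma 2.1(ii) and cover $\overline Z$. By Baire's theorem, one of them contains a nonempty relatively open subset of $\overline Z$. □

A *tree* is a nonempty set of finite sequences of positive integers that is closed under initial segments and has no infinite branch. Its root is the empty sequence, and the children of $s$ have the form $s^\frown l$. The ordinal rank is $\rho(s)=0$ for a leaf and $\rho(s)=\sup_l(\rho(s^\frown l)+1)$ otherwise. We use the following form of the classical description of Borel functions by iterated limits (cf. [13]).

**Lemma 2.4** *Let $\Gamma=\prod_{n\ge1}D_n$ with each $D_n$ countable and discrete, and let $\chi:\Gamma\to\{1,\dots,m\}$ be Borel. There are a tree, whose root is not a leaf, and functions $\chi_s:\Gamma\to\{1,\dots,m\}$ indexed by its nodes, such that:*

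- (i) *$\chi_\emptyset=\chi$;*
- (ii) *every non-leaf $s$ has all the children $s^\frown l$, $l\ge1$, their ranks are nondecreasing in $l$, and $\chi_s=\lim_l\chi_{s^\frown l}$ pointwise;*
- (iii) *if $s^\frown l$ is a leaf, then $\chi_{s^\frown l}(\gamma)$ depends only on $\gamma_1,\dots,\gamma_{l-1}$.*

*Proof* Let $\mathcal C$ be the class of functions with such a representation. If $\chi$ depends only on the first $N$ coordinates, attach leaves to the root, giving those with $l>N$ the function $\chi$ and the others a constant function. Thus $\chi\in\mathcal C$.

The class $\mathcal C$ is closed under pointwise limits. Indeed, pass to a subsequence along which the ranks of the roots are nondecreasing, and attach the corresponding trees to a new root.

Finally, every Borel $\chi$ has the form $\phi(1_{A_1},\dots,1_{A_m})$, with $A_j$ Borel and $\phi:\{0,1\}^m\to\{1,\dots,m\}$. Starting from sets that depend on finitely many coordinates, apply the monotone class theorem to one $A_j$ at a time. □

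Throughout, $x^0$ is a fixed point of $X$.

## 3 Main results

Our mappings come from symmetric zero-sum games. A *game* consists of a countable set of strategies $u$, convex payoffs $z_u:X\to\mathbb R$, and a skew-symmetric matrix $S(u,v)$. We require each $z_u$ to have a subgradient relative to $X$ at every point. An *equilibrium at $x$* is a finitely supported probability vector $\lambda$ such that
$$z_v(x)+\sum_uS(v,u)\lambda_u\le\sum_u\lambda_uz_u(x)\quad\text{for all }v. \tag{3.1}$$
A finite game has an equilibrium at every $x$, by the minimax theorem for the skew-symmetric matrix $z_v(x)-z_u(x)+S(v,u)$.

**Proposition 3.1** *If a game has an equilibrium at every $x\in X$, then*
$$G(x)=\Big\{\sum_u\lambda_u\xi_u:\ \lambda\text{ is an equilibrium at }x,\ \xi_u\in\partial z_u(x)\Big\}$$
*is monotone with domain $X$. It is $\mu$-strongly monotone if all payoffs are $\mu$-strongly convex.*

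*Proof* Let $\xi\in G(x)$ and $\xi'\in G(x')$ come from $\lambda$ and $\lambda'$, and allow $\mu=0$. The subgradient inequality gives
$$\langle\xi-\xi',x-x'\rangle\ge\mu\|x-x'\|^2+(\lambda-\lambda')\cdot z(x)+(\lambda'-\lambda)\cdot z(x').$$
By (3.1), the last two terms add up to at least $\lambda'^{\top}S\lambda+\lambda^{\top}S\lambda'=0$. □

We call the extension of $G$ in $\mathcal M(X)$ the *mapping of the game*. The next lemma is the only place where the construction uses the empty intrinsic core.

**Lemma 3.1** *Suppose $\operatorname{icr}X=\emptyset$. Let $\nu$ be a Borel probability measure on $X$, and let $R,\eta>0$. There are a continuous affine function $g\ge0$ on $X$ and a point $w\in X$ such that*
$$\nu\{g\ge1/2\}\le\eta,\qquad\|w-x^0\|\le1,\qquad g(w)\ge R.$$

*Proof* Choose a ball $B$ with $\nu(B)>0$ and $\nu(X\setminus B)\le\eta/2$. Let $\bar y\in X$ be the barycenter of $\nu$ conditioned on $B$. There is $v\in X$ with $\bar y-t(v-\bar y)\notin X$ for all $t>0$. Take $\alpha\in(0,1]$ so that $w=x^0+\alpha(v-x^0)$ satisfies $\|w-x^0\|\le1$.

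Given $t>0$, strict separation provides a continuous affine $g$, nonnegative on $X$, with $(1+t)g(\bar y)<tg(v)$. Scale it so that $g(v)=R/\alpha$. Then $g(w)\ge R$, and Markov's inequality gives $\nu\{g\ge1/2\}\le\eta/2+2tR/\alpha$. It remains to take $t$ small. □

Until the end of the proof of Theorem 3.1, assume $\operatorname{icr}X=\emptyset$ and fix the following data:

- continuous convex functions $h_1,\dots,h_m$ on $\mathcal H$ with $|h_i-h_j|\le1$ on $X$;
- a local method and a Borel *verdict* $V:E^{\mathbb N}\to\{1,\dots,m\}$;
- numbers $\theta,\eta\in(0,1)$.

We call $1,\dots,m$ *colors*. The plan is to show the method a sequence of finite games, and then to complete them to one game whose mapping contains $\partial h_i$ on a slightly shrunken copy of $X$. The color $i$ will be one that the verdict is unlikely to name.

A *table of order $n$* consists of a positive integer $R_n$, a finite nonempty set $U\subset\mathbb N$, and a rational skew-symmetric matrix on $U$, together with a color $c(u)$ and a function $\pi_u:\mathbb R^n\to\mathbb R$ for each $u\in U$. Each $\pi_u$ must be a maximum of finitely many affine functions with rational coefficients. The set $D_n$ of these tables is countable. Put $\Gamma=\prod_nD_n$.

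**Construction 3.1** (Simulated run for $\gamma\in\Gamma$)

*Step 0:* Let $y^1$ be the first trial point of the method, and set $n=1$.

*Step 1:* Apply Lemma 3.1 to the average of the laws of $y^1,\dots,y^n$. This gives a continuous affine $g_n\ge0$ on $X$ and $w_n\in X$ with $\|w_n-x^0\|\le1$ such that
$$g_n(w_n)\ge2^nR_n/\theta,\qquad\mathbb P\{y^1,\dots,y^n\in O_n\}\ge1-2^{-n}\eta, \tag{3.2}$$
where $O_n=\{x\in X:g_n(x)<1/2\}$. Make this choice once for each $(\gamma_1,\dots,\gamma_n)$.

*Step 2:* Let $F_n$ be the mapping of the finite game described by $\gamma_n$, with payoffs $h_{c(u)}+\pi_u(g_1,\dots,g_n)$.

*Step 3:* Put $x^n=x^n_{F_n}$ and $y^{n+1}=y^{n+1}_{F_n}$. Increase $n$ by one and return to Step 1.

The objects $g_n,w_n,F_n$ are not random. The random variable $x^n$ depends on $\gamma$ only through $\gamma_1,\dots,\gamma_n$, so $\mathbf x(\gamma)=(x^n)_n$ is jointly measurable in $(\gamma,\omega)$. By Fubini's theorem,
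$$\chi(\gamma)=\min\big\{i:\mathbb P\{V(\mathbf x(\gamma))=i\}\le1/m\big\} \tag{3.3}$$
is a Borel function. Fix a representation of $\chi$ as in Lemma 2.4.

**Construction 3.2** (The diagonal game)

*Step 0:* The strategies are the nodes of disjoint copies $T_0,T_1,\dots,T_m$ of the tree. The *date* of a node is its largest entry, and roots have date $0$. By König's lemma, the number $N_k$ of nodes of date at most $k$ is finite. Number all nodes $1,2,\dots$ in order of nondecreasing date, beginning with the root $r$ of $T_0$. Write $u\prec v$ if $\rho(u)<\rho(v)$, or if the ranks are equal and $u$ has the smaller number.

*Step 1:* Given $\gamma\in\Gamma$, give the node $s$ of $T_0$ the color $c(s)=\chi_s(\gamma)$. For $i\ge1$, give every node of $T_i$ the color $i$. Put
$$S(u,v)=\begin{cases}0,&c(u)=c(v),\\1,&c(u)\ne c(v),\ u\prec v,\\-1,&c(u)\ne c(v),\ v\prec u.\end{cases}$$

*Step 2:* Put $\delta_0=1$, $\delta_k=\delta_{k-1}/(4N_k)$ and $\Lambda_k=4/\delta_k$. For a node $u$ of date $k\ge1$ whose parent has number $j$, define
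$$b_u=\delta_k\big(1-\Lambda_k^{\,j-N_k}g_k\big).$$
Here $1\le j\le N_k$. Let $P_u$ be the sum of $b_v$ over the non-root nodes $v$ on the path to $u$, including $u$. Thus $P_u=0$ for a root. With $\Psi=\sup_{u\in T_0}P_u$, the payoffs are
$$z_u=h_{c(u)}+P_u\quad(u\in T_0),\qquad z_u=h_i+\Psi+P_u\quad(u\in T_i,\ i\ge1).$$

*Step 3:* Let $U_n$ be the set of leaves of date at most $n$, and let $\Psi_n$ be the maximum of $P_u$ over the nodes of $T_0$ of date at most $n$. Restrict the strategies to $U_n$, replace $\Psi$ by $\Psi_n$, and put $R_n=\Lambda_n^{N_n}$. With $g_1,\dots,g_n$ regarded as variables, this is a table of order $n$. By Lemma 2.4(iii), it depends only on $\gamma_1,\dots,\gamma_{n-1}$. Define $\gamma$ recursively by taking $\gamma_n$ to be this table.

From now on, $\gamma$ is this particular sequence. The definitions give, on $X$,
$$b_u\le\delta_k\ \text{ if $u$ has date }k,\qquad\sum_{k>n}N_k\delta_k\le\delta_n/3. \tag{3.4}$$
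If $u$ and $v$ have the same date and the parent of $u$ has a smaller number than the parent of $v$, then
$$b_u(x)\le0\ \Longrightarrow\ b_v(x)\le-3. \tag{3.5}$$

**Lemma 3.2** *For each $x\in X$ and $0\le i\le m$, the supremum of $P_u(x)$ over $T_i$ is attained. In particular, all payoffs are finite, convex and subdifferentiable on $X$.*

*Proof* We show by induction on $\rho(u)$ that the supremum over $u$ and its descendants is attained. For a leaf this is clear. Otherwise, the maximum over the subtree starting at $u^\frown l$ is attained, and by (3.4) it is at most $P_u(x)+\delta_{l-1}/3$. If none of these maxima exceeds $P_u(x)$, then $u$ is a maximizer. If one does, only finitely many $l$ can compete with it. □

Fix $x\in X$ and a finite set $U$ of nodes. We say that $u$ *dominates* $v$ if
$$z_u(x)+S(u,a)\ge z_v(x)+S(v,a)\quad\text{for all }a\in U.$$
This relation is reflexive and transitive. Call $U$ *sufficient at $x$* if every node is dominated by a member of $U$. In that case, by (3.1), every equilibrium of the game restricted to $U$ is an equilibrium of the whole game. We use three rules.

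- (D1) If $c(u)=c(v)$, $u\prec v$ and $z_u(x)\ge z_v(x)$, then $u$ dominates $v$. Indeed, $S(u,\cdot)\ge S(v,\cdot)$.
- (D2) If $b_v(x)\le-3$, then the parent $u$ of $v$ dominates $v$. Indeed, $z_v(x)\le z_u(x)-2$ and $|S|\le1$.
- (D3) If, for each $i\ge1$, the maximum of $P_u(x)$ over $T_i$ is attained at a leaf $\ell_i\in U_n$, then $U_n$ is sufficient at $x$.

To verify (D3), note that $P_{\ell_i}(x)\ge0$ and that $\Psi\ge P_u$ for $u\in T_0$. So $\ell_i$ has the largest payoff among all nodes of color $i$. Also $\ell_i\prec v$ for every $v\notin U_n$, and (D1) applies.

The following lemma is the main step.

**Lemma 3.3** *The diagonal game has an equilibrium at every $x\in X$.*

*Proof* It is enough to find a finite sufficient set. Call a non-root node $u$ *positive* if $b_u(x)>0$.

Suppose first that every non-leaf has infinitely many positive children. Then the maximizers in Lemma 3.2 are leaves, and (D3) applies for large $n$.

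Otherwise, let $u^*$ be the non-leaf of smallest number that has only finitely many positive children. Let $A$ be the finite set of non-leaves numbered before $u^*$. By Lemma 2.4(ii), all but finitely many children of any non-leaf share its color. Hence each $u\in A$ has a positive child $u^+$ of color $c(u)$. Choose $K$ so large that:

- $u^*$ and all $u,u^+$ with $u\in A$ have date at most $K$;
- $c(u^\frown l)=c(u)$ for $u\in A\cup\{u^*\}$ and $l>K$;
- $b_{u^+}(x)\ge\delta_K$ for $u\in A$;
- $u^{*\frown}l$ is not positive for $l>K$.

Let $U'$ be the set of nodes of date at most $K$ that are not in $A$. The ranks of the children of $u^*$ are nondecreasing. By the definition of rank, there is therefore $L\ge K$ such that
$$a\prec u^{*\frown}l\quad\text{whenever }l>L,\ a\in U',\ \rho(a)<\rho(u^*). \tag{3.6}$$
We claim that $U=U'\cup\{u^{*\frown}l:K<l\le L\}$ is sufficient. There are four kinds of nodes outside $U$.

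(a) A node $u\in A$ is dominated by $u^+$, by (D1). Either $u^+\in U'$, or $u^+\in A$ and we repeat the argument. Ranks decrease, so the process ends in $U'$.

(b) A node $u^\frown l$ with $u\in A$ and $l>K$ has the same color as $u^+$, satisfies $u^+\prec u^\frown l$, and has payoff at most $z_u(x)+\delta_K\le z_{u^+}(x)$. It is dominated by $u^+$, and hence, by (a), by a member of $U'$.

(c) A node $v=u^{*\frown}l$ with $l>L$ has the color of $u^*\in U'$, and $z_v(x)\le z_{u^*}(x)$. We check that $S(v,a)=S(u^*,a)$ for all $a\in U$. If $c(a)=c(u^*)$, both sides vanish. Otherwise $a\in U'$ and $a\ne u^*$. If $\rho(a)<\rho(u^*)$, then $a\prec v\prec u^*$ by (3.6). If $\rho(a)\ge\rho(u^*)$, then $a$ is a non-leaf outside $A$. It is therefore numbered after $u^*$, and $v\prec u^*\prec a$. So $u^*$ dominates $v$.

(d) Every remaining node $v$ has a date $k>K$ and a parent numbered after $u^*$. The node $u^{*\frown}k$ also has date $k$ and is not positive, so $b_v(x)\le-3$ by (3.5). By (D2), $v$ is dominated by its parent. Passing repeatedly to parents, we reach a node that is in $U$ or is covered by (a)–(c). □

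Let $F\in\mathcal M(X)$ be the mapping of the diagonal game. We next show that it agrees with what the method saw in the simulated run.

**Lemma 3.4** *For every $n$, we have $F=F_n$ on $O_n$.*

*Proof* Let $x\in O_n$. Every node $v$ of date $n$ has $b_v(x)>\delta_n/2$. Hence every non-leaf $u$ of date at most $n$ satisfies $P_{u^\frown n}(x)>P_u(x)+\delta_n/2$. If $v$ has date greater than $n$ and $u$ is its last ancestor of date at most $n$, then (3.4) gives
$$P_v(x)\le P_u(x)+\delta_n/3<P_{u^\frown n}(x).$$
So in each tree the maximum of $P_u(x)$ is attained at a leaf in $U_n$.

It follows that $\Psi(x)=\Psi_n(x)$, and that $U_n$ is sufficient at $x$ by (D3). Since $\Psi\ge\Psi_n$ on $X$, the subgradients at $x$ of the payoffs of the finite game are also subgradients of the corresponding $z_u$. Thus $F$ and $F_n$ have a common selection on the relatively open set $O_n$, and (2.1) completes the proof. □

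**Theorem 3.1** *Suppose $\operatorname{icr}X=\emptyset$. Let $h_1,\dots,h_m$ be continuous convex functions on $\mathcal H$ with $|h_i-h_j|\le1$ on $X$, and let $\theta,\eta\in(0,1)$. For every local method and every Borel $V:E^{\mathbb N}\to\{1,\dots,m\}$, there are $F\in\mathcal M(X)$, a color $i$ and a point $w\in X$ with $\|w-x^0\|\le1$ such that*
$$\partial h_i(x)\subseteq F(x)\ \text{ for all }x\in(1-\theta)X+\theta w,\qquad\mathbb P\{V(\mathbf x_F)=i\}\le\frac1m+\eta.$$
*If all $h_j$ are $\mu$-strongly convex, then $F$ is $\mu$-strongly monotone.*

*Proof* Take $F$ as above, $i=\chi(\gamma)=c(r)$ and $w=\sum_{n\ge1}2^{-n}w_n$. Let $x\in(1-\theta)X+\theta w$. Since $g_k$ is affine, continuous and nonnegative on $X$, (3.2) gives $g_k(x)\ge R_k=\Lambda_k^{N_k}$. So $b_u(x)\le-3$ for every non-root $u$, and $\Psi(x)=0$.

The pure strategy $r$ is then an equilibrium at $x$. For a non-root $v$, we have $z_v(x)+S(v,r)\le h_i(x)-1$. For a root $v$ of color $i$, we have $z_v(x)+S(v,r)=h_i(x)$. For a root $v$ of another color, $r\prec v$, so $z_v(x)+S(v,r)=h_{c(v)}(x)-1\le h_i(x)$. Since $z_r=h_i$, it follows that $\partial h_i(x)\subseteq F(x)$.

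By (3.2), with probability at least $1-\eta$ we have $y^1,\dots,y^n\in O_n$ for all $n$. On this event, suppose that the first $n$ trial points for $F$ are $y^1,\dots,y^n$, as is true for $n=1$. The set $O_n$ is a neighborhood in $X$ of their convex hull. Lemma 3.4 and Definition 2.2 then give $x_F^n=x^n$ and $y_F^{n+1}=y^{n+1}$. By induction, $\mathbf x_F=\mathbf x(\gamma)$ on this event, and (3.3) gives the probability bound.

The last assertion follows from Proposition 3.1 and Lemma 2.2. □

We now apply this to the verification of existence.

**Theorem 3.2** *Suppose that $X$ is unbounded and $\operatorname{icr}X=\emptyset$. For every local method, every Borel set $B\subseteq E^{\mathbb N}$ and every $\eta>0$, there is $F\in\mathcal M(X)$ for which the statement*
$$\mathbf x_F\in B\iff X^*\ne\emptyset$$
*holds with probability at most $1/2+\eta$. In particular, if the method is deterministic, the statement is false for some $F$.*

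*Proof* By the uniform boundedness principle, there is $e\in\mathcal H$ with $\sup_{x\in X}\langle e,x\rangle=\infty$. Put
$$h_1(x)=|\langle e,x\rangle|-\langle e,x\rangle,\qquad h_2(x)=\sqrt{1+\langle e,x\rangle^2}-\langle e,x\rangle.$$
Apply Theorem 3.1 with $\theta=1/2$, taking $V=1$ on $B$ and $V=2$ elsewhere. The function $\langle e,\cdot\rangle$ is unbounded above on $Y=(X+w)/2$.

If $i=1$, then $0\in F(x)$ for every $x\in Y$ with $\langle e,x\rangle>0$, so $X^*\ne\emptyset$. If $i=2$, suppose $x^*\in X^*$ and choose $x\in Y$ with $\langle e,x-x^*\rangle>0$. The vector $\nabla h_2(x)\in F(x)$ is a negative multiple of $e$, while $0\in F(x^*)$. This contradicts monotonicity, so $X^*=\emptyset$. In both cases the displayed statement holds exactly when $V(\mathbf x_F)=i$. □

**Theorem 3.3** *Suppose $\operatorname{icr}X=\emptyset$, and let $\eta\in(0,1)$. There is $\varepsilon>0$ such that, for every local method and every Borel $\Phi:E^{\mathbb N}\to\mathcal H$, some $\frac12$-strongly monotone $F\in\mathcal M(X)$, with solution $x^*$, satisfies*
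$$\mathbb P\{\|\Phi(\mathbf x_F)-x^*\|<\varepsilon\}\le\eta.$$

*Proof* Since $X$ is not a singleton, there are a unit vector $e$ and $a\in(0,1/4]$ with $x^0+ae\in X$. Take an integer $m\ge2/\eta$, and put $\tau_j=ja/m$, $p_j=x^0+\tau_je$ and
$$h_j(x)=\tfrac12\|x-x^0\|^2-\frac{\tau_j}{\cos\tau_j}\sin\langle e,x-x^0\rangle.$$
Then $|h_j-h_l|\le1$, $\nabla h_j(p_j)=0$ and $\frac12I\preceq\nabla^2h_j\preceq\frac32I$. Let $\varepsilon=a/(4m)$, and let $V$ be the least index $j$ minimizing $\|\Phi-p_j\|$. Apply Theorem 3.1 with $\theta=\varepsilon/8$ and with $\eta/2$ in place of $\eta$.

The point $y=(1-\theta)p_i+\theta w$ satisfies $\|y-p_i\|\le2\theta$, so $\|\nabla h_i(y)\|\le3\theta$. Strong monotonicity gives $\|y-x^*\|\le6\theta$, and thus $\|x^*-p_i\|\le\varepsilon$. Distinct points $p_j$ are at least $4\varepsilon$ apart. Hence $\|\Phi(\mathbf x_F)-x^*\|<\varepsilon$ implies $V(\mathbf x_F)=i$, which has probability at most $\eta$. □

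**Remark 3.1** Strong and weak limits, set equal to $0$ where they do not exist, are Borel functions on $\mathcal H^{\mathbb N}$. So are countably iterated limits. Theorem 3.3 therefore applies to Galerkin approximation on any sequence of polytopes in $X$, followed by any such limiting process. Solving a strongly monotone problem amounts to one resolvent evaluation, so the resolvents used in [1] cannot in general be recovered from local information by a Borel procedure. No continuity or boundedness is asserted for our mappings, and there is no conflict with convergence results that assume these properties.

The last two theorems show where the obstruction ends. They give no rates. Fix a dense sequence $(d_j)$ in $X$.

**Theorem 3.4** *Let $c\in\operatorname{icr}X$, and let $(y^k)$ enumerate the points $c+s(d_j-c)$ with $j\ge1$ and $s\in(0,1)$ rational. For $F\in\mathcal M(X)$ and any selection $f$ of $F$, let $x^k$ be the projection of $x^0$ onto*
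$$C_k=\{x\in X:\langle f(y^j),x-y^j\rangle\le0,\ j\le k\}.$$
*Then $\|x^k-x^0\|$ is nondecreasing. If $X^*\ne\emptyset$, then $x^k$ converges strongly to the solution nearest $x^0$. Otherwise $\|x^k\|\to\infty$.*

*Proof* Each $C_k$ is nonempty, by Lemma 2.1(i) and (iii) applied to $f$ on $\operatorname{conv}\{y^1,\dots,y^k\}$. The sets decrease and contain $X^*$, and
$$\|x^l-x^k\|^2\le\|x^l-x^0\|^2-\|x^k-x^0\|^2\quad(l\ge k).$$
So $x^k$ either tends to infinity, in which case $\bigcap_kC_k=\emptyset$, or converges to the projection of $x^0$ onto $\bigcap_kC_k$. It remains to show that $\bigcap_kC_k\subseteq X^*$.

Put $X_s=c+s(X-c)$. Call $p\in X$ *bad* if there are $s\in(0,1)$, $\beta>0$ and $Y\subseteq X_s$ such that $\overline Y$ is convex, $p\in\overline Y$, and $\langle f(y),y-p\rangle\ge\beta$ for all $y\in Y$ near $p$. We claim that there are no bad points.

Let $p$ be bad, and choose $\kappa>0$ with $c-\kappa(p-c)\in X$. For $q>1$ close to $1$, the set $Y'=p+q(Y-p)$ lies in $X_{s'}$, where $s'=qs+(q-1)/\kappa<1$. For every small $\sigma>0$, monotonicity along rays from $p$ gives
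$$\beta':=\inf\{\langle f(y),y-p\rangle:y\in Y',\ \|y-p\|<q\sigma\}\ge q\beta.$$
Fix $t\in(1/q,1)$. Choose $a\in Y'$ with $\|a-p\|<q\sigma$ and $t\langle f(a),a-p\rangle<\beta'$, and put $p'=p+t(a-p)\in\overline{Y'}$. For $y\in Y'$ near $p'$,
$$\langle f(y),y-p'\rangle\ge(1-t)\beta'+t\langle f(a),y-a\rangle.$$
As $y\to p'$, the right side tends to $(1-t)(\beta'-t\langle f(a),a-p\rangle)>0$. So $p'$ is bad. Moreover, $p'$ lies beyond $y_0=p+(a-p)/q\in Y$ on the ray from $p$. Every $v\in F(p')$ therefore satisfies $\langle v,y_0-p\rangle\ge\beta$, and hence $\|v\|\ge\beta/\sigma$. Since $\sigma$ is arbitrarily small, Lemma 2.3 proves the claim.

Now let $x\in\bigcap_kC_k$ and $v\in X$, let $s\in(0,1)$ be rational, and put $p=(1-s)c+s(x+v)/2$. For each trial point $y=c+s(d_j-c)$, monotonicity and $\langle f(y),y-x\rangle\ge0$ give
$$\langle f(y),y-p\rangle\ge(1-s)\langle f(c),y-c\rangle+\tfrac s2\langle f(v),y-v\rangle.$$
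These trial points are dense in $X_s$, and $p\in X_s$ is not bad. So the right side is nonpositive at $y=p$. Letting $s\to1$ gives $\langle f(v),v-x\rangle\ge0$, and $x\in X^*$ by (2.1). □

**Theorem 3.5** *On every $X$ there is a deterministic local method, with outputs $(t^k,x^k)\in\mathbb R\times\mathcal H$, that has the following properties whenever $F=\partial\varphi\in\mathcal M(X)$ for a proper lower semi-continuous convex $\varphi$. First, $t^k\to\infty$ if and only if $X^*=\emptyset$. Second, if $\varphi$ is strongly convex, then $x^k$ converges strongly to the solution.*

*Proof* The domain of $\varphi$ is $X$, since the domain of $\partial\varphi$ is dense in it. We first show that, for every open ball $O$ meeting $X$,
$$\inf_{d_j\in O}\varphi(d_j)=\inf_{O}\varphi. \tag{3.7}$$
Let $\alpha$ be the left side and $Z=\{y\in O:\varphi(y)<\alpha\}$. Given $y\in Z$ and $d_j\in O$, continuity of $\varphi$ on $[y,d_j]$ provides a point $y'$ of this segment with $\varphi(y')=(\varphi(y)+\alpha)/2$. Then $y'\in Z$, and every $v\in F(y')$ satisfies
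$$\|v\|\ge\frac{\alpha-\varphi(y)}{2\|d_j-y\|}.$$
Letting $d_j\to y$ and using Lemma 2.3, we obtain $Z=\emptyset$, which is (3.7).

Use the $d_j$ as trial points. The differences $\varphi(d_j)-\varphi(d_1)$ are line integrals of $F$, so they are available to a local method. Let $x^k$ minimize $\varphi$ over $d_1,\dots,d_k$. By (3.7), this is a minimizing sequence, which proves the second assertion.

For $R\in\mathbb N$, put
$$\Delta_k(R)=\inf\{\varphi(d_j):j\le k,\ \|d_j\|<R\}-\varphi(x^k).$$
By (3.7), $\Delta_k(R)$ tends to $\Delta(R)=\inf_{\|x\|<R}\varphi-\inf\varphi\in[0,\infty]$. By weak compactness of closed balls, $X^*\ne\emptyset$ exactly when $\Delta(R)=0$ for some $R$.

Say that $R\le k$ *signals* at step $k$ if $\Delta_k(R)<1/(n+1)$, where $n$ is the number of its earlier signals. Then $R$ signals infinitely often exactly when $\Delta(R)=0$. Let $t^k$ be the least $R$ that signals at step $k$, or $k$ if there is none. The first assertion follows. □

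Theorems 3.2 and 3.4 together answer the question in the introduction.

**Corollary 3.1** *For an unbounded closed convex subset $X$ of a separable Hilbert space, the following are equivalent:*

- (i) *$\operatorname{icr}X\ne\emptyset$;*
- (ii) *some deterministic local method generates, for every $F\in\mathcal M(X)$, a sequence that tends to infinity exactly when $X^*=\emptyset$;*
- (iii) *some local method and some Borel property of its output sequence decide whether $X^*\ne\emptyset$, correctly with probability at least $2/3$ for every $F\in\mathcal M(X)$.*

## References

1. Solodov, MV, Svaiter, BF: Forcing strong convergence of proximal point iterations in a Hilbert space. *Math. Program.* **87**, 189-202 (2000)
2. Wang, YJ, Xiu, NH, Zhang, JZ: Modified extragradient method for variational inequalities and verification of solution existence. *J. Optim. Theory Appl.* **119**, 167-183 (2003)
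3. Chen, H, Wang, Y, Wang, G: Strong convergence of extragradient method for generalized variational inequalities in Hilbert space. *J. Inequal. Appl.* **2014**, 223 (2014)
4. Bello Cruz, JY, Iusem, AN: A strongly convergent direct method for monotone variational inequalities in Hilbert spaces. *Numer. Funct. Anal. Optim.* **30**, 23-36 (2009)
5. Fang, CJ, He, Y: A double projection algorithm for multi-valued variational inequalities and a unified framework of the method. *Appl. Math. Comput.* **217**, 9543-9551 (2011)
6. Burachik, RS, Díaz Millán, R: A projection algorithm for non-monotone variational inequalities. *Set-Valued Var. Anal.* **28**, 149-166 (2020)
7. Mosco, U: Convergence of convex sets and of solutions of variational inequalities. *Adv. Math.* **3**, 510-585 (1969)
8. Ben-Artzi, J, Colbrook, MJ, Hansen, AC, Nevanlinna, O, Seidel, M: Computing spectra: on the solvability complexity index hierarchy and towers of algorithms. arXiv:1508.03280
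9. Nemirovski, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
10. Gossez, JP: On the range of a coercive maximal monotone operator in a nonreflexive Banach space. *Proc. Am. Math. Soc.* **35**, 88-92 (1972)
11. Dougherty, R, Kechris, AS: The complexity of antidifferentiation. *Adv. Math.* **88**, 145-169 (1991)
12. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
13. Kechris, AS: Classical Descriptive Set Theory. Springer, New York (1995)
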